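# Fast Fourier Transforms and Convolutions on Every Quotient of a Compact Lie Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant layers between quotient spaces of a compact group are convolutions, and the Fourier matrices of functions on such spaces are sparse. We prove that this sparsity can always be turned into speed. Let $G$ be a compact Lie group, and consider the functions of bandwidth $b$ on $G/H$, on $H\backslash G/K$, or on the quotient of $G$ by any closed group of two-sided translations. If these functions have $N$ degrees of freedom, then their Fourier transform and its inverse can be computed to accuracy $\varepsilon$ with $O(N\log^C(b/\varepsilon))$ operations on numbers of polylogarithmic length. The constants depend only on $G$, not on the quotient. Fourier matrices are expressed in well-conditioned frames of redundancy at most four, and the coefficients of the algorithm are precomputed. Consequently, up to a quasi-linear term, a group convolution costs only a constant times its matrix multiplications. Every equivariant layer into or out of a compact symmetric space has quasi-linear cost.

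## 1. Introduction

Equivariant neural networks are built from group convolutions. Kondor and Trivedi (2018) showed that this is forced: when activations live on quotients $G/H$ and $G/K$ of a compact group, every equivariant linear map between them is convolution with a filter on $H\backslash G/K$. They also described the sparsity of the Fourier matrices of functions on these spaces, and recommended working in Fourier space, where convolution is matrix multiplication. Pointwise nonlinearities act on function values, however, so each layer must pass between the two descriptions. The prescription is only as efficient as the Fourier transform on the quotient.

At bandwidth $b$, a function on a fixed space $G/H$ has $N\asymp b^{\dim G/H}$ degrees of freedom, and a dense transform costs $N^2$. Lifting to $G$ costs order $b^{\dim G}$ even with an optimal transform on the group. This is worse than the dense method as soon as $\dim H>\dim G/H$. The question is whether the cost can be made to follow $N$. Our main result, stated informally here, says that it can.

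**Theorem 1.** *On every quotient of a compact Lie group $G$, the Fourier transform and its inverse can be computed stably in time quasi-linear in the number of Fourier coefficients that the symmetry leaves free. The constants depend only on $G$.*

Quasi-linear transforms are classical on tori, on the sphere (Driscoll and Healy, 1994; Healy et al., 2003; Rokhlin and Tygert, 2006) and on $\mathrm{SO}(3)$ (Kostelec and Rockmore, 2008). They rely on a reduction to special functions of one variable. Maslen (1998) treated the classical groups and homogeneous spaces by separation of variables, with operation counts that in higher rank exceed $N$ by a power of $b$. Exploiting symmetry on tori is the subject of crystallographic FFTs (Ten Eyck, 1973). Growing families of finite groups pose a different problem (Maslen et al., 2018; Umans, 2019). We know of no earlier $N^{1+o(1)}$ bound for general compact homogeneous spaces or double coset spaces, even with the subgroups fixed.

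Our proof uses no special functions and no structure theory of the subgroups. We connect Fourier space to physical space by logarithmically many families of wave packets on $G$, each stable under all two-sided translations. A dimension count then shows that, after averaging over any subgroup, only about $N$ packets from each family are needed.

Several ingredients are borrowed. The multilevel structure is that of butterfly algorithms (Michielssen and Boag, 1996; Candès et al., 2009). Wave packets go back to Córdoba and Fefferman (1978), coherent states for groups to Perelomov (1972), and slowly varying metrics to Hörmander (1979). The shape of our packets is suggested by the quantitative orbit method (Nelson and Venkatesh, 2021; Nelson, 2023).

As usual for generalized FFTs, we count the operations performed on the signal, and not the precomputation of constants. Sections 3 and 4 specify the input and output of the transform, Section 5 gives the results, and Section 6 gives examples. The technical proofs are in the Appendix.

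## 2. Notation

Throughout, $G$ is a compact Lie group of dimension $n\ge1$, with identity component $G^\circ$ and Haar probability measure. Fix an $\mathrm{Ad}(G)$-invariant inner product $(\cdot,\cdot)$ on its Lie algebra $\mathfrak g$, and extend it bilinearly to $\mathfrak g_{\mathbb C}$. It determines a bi-invariant metric and a Laplacian on $G$. Hermitian inner products are written $\langle\cdot,\cdot\rangle$, and $M^+$ is the pseudoinverse of $M$. The letters $C,c$, and all implied constants, depend only on $G$ and its metric unless stated otherwise.

## 3. Band-limited functions with symmetry

For an irreducible unitary representation (irrep) $\rho$ on a space $V_\rho$ of dimension $d_\rho$, put
$$\hat f(\rho)=\int_G f(g)\rho(g)\,dg,\qquad\text{so that}\qquad \|f\|_2^2=\sum_\rho d_\rho\|\hat f(\rho)\|_{\rm HS}^2 .$$
For $b\ge2$, let $F_b$ be the span of the Laplace eigenfunctions with eigenvalue at most $b^2$. It is spanned by the matrix entries of finitely many irreps, and $\dim F_b\le Cb^n$.

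The group $G\times G$ acts on functions by $((k,k')f)(g)=f(k^{-1}gk')$. Let $L\le G\times G$ be a closed subgroup, let $\Pi$ denote averaging over $L$, and set
$$N=\dim \Pi F_b .$$
For $L=\{e\}\times H$ we obtain the band-limited functions on $G/H$. For $L=H\times K$ we obtain those on $H\backslash G/K$.

The number $N$ has a geometric meaning. Let $\nu(r)$ be the largest number of $L$-orbits in $G$ that are pairwise at distance at least $r$.

**Proposition 1.** *We have $\nu(C/b)\le N\le\nu(1/(2b))$, and $\nu(r/t)\le Ct^n\nu(r)$ for $t\ge1$. In particular, both $\nu(1/(tb))$ and $\dim\Pi F_{tb}$ are at most $Ct^nN$.*

## 4. Fourier coefficients on quotient spaces

An algorithm needs coordinates for the Fourier matrices. The vectors fixed by an arbitrary subgroup have no distinguished basis, so we use frames. In each $V_\rho$, fix a unit highest weight vector $v_\rho$ for $G^\circ$. A **coherent function** is a function
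$$\psi(g)=\langle\rho(k)v_\rho,\ \rho(gk')v_\rho\rangle,\qquad k,k'\in G .$$
Its only nonzero Fourier matrix is
$$\hat\psi(\rho)=d_\rho^{-1}\,\rho(k)v_\rho\,(\rho(k')v_\rho)^* .\tag{1}$$

**Definition 1.** A **sampling map** is a map $\Omega f=(w_if(x_i))_{i\le p}$ on $\Pi F_b$, with $x_i\in G$ and $0<w_i\le2$. A **synthesis map** is a map $\Phi c=\sum_{j\le q}c_jw_j'\,\Pi\psi_j$, where $\psi_j\in F_b$ is a coherent function of an irrep $\rho_j$ and $0<w_j'\le2d_{\rho_j}^{3/2}$. Such a map is **admissible** if it uses at most $4N$ points or functions, has rank $N$, and has all its nonzero singular values in $[1/100,1]$.

Each $\Pi\psi_j$ belongs to a single irrep. Hence $\Phi^+f$ lists well-conditioned coordinates for each matrix $\hat f(\rho)$ separately.

For product subgroups, these coordinates can be chosen to respect rows and columns. Let $Q_H$ be the orthogonal projection of $V_\rho$ onto its $H$-fixed vectors, and let $m_\rho(H)$ be its rank.

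**Proposition 2.**

1. *Admissible sampling and synthesis maps exist for every $L$ and $b$.*
2. *For every $\rho$ and closed $H\le G$ there is a matrix $E^H_\rho$ with at most $2m_\rho(H)$ columns, each of the form $w\sqrt{d_\rho}\,Q_H\rho(k)v_\rho$ with $0<w\le\sqrt2$, such that $Q_H/68\preceq E^H_\rho(E^H_\rho)^*\preceq Q_H$.*
3. *For $L=H\times K$, the map taking an array of matrices $(c_\rho)$ to the function $f\in\Pi F_b$ with*
$$\hat f(\rho)=d_\rho^{-1/2}\,E_\rho^H\,c_\rho\,(E^K_\rho)^*\tag{2}$$
*is an admissible synthesis map.*

In part 3 we have $N=\sum_\rho m_\rho(H)m_\rho(K)$, summed over the irreps in $F_b$. This is the number of Fourier entries left free by the sparsity patterns of Kondor and Trivedi (2018, Proposition 1).

## 5. Main result: the cost of the transform matches its sparsity

**Theorem 1.** *Let $G$ be a compact Lie group. There is a constant $C$ with the following property. Let $L\le G\times G$ be closed, let $b\ge2$ and $0<\varepsilon\le1/2$, and let $\Omega,\Phi$ be admissible. Then the forward and inverse transforms*
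$$\Omega f\mapsto\Phi^+f,\qquad c\mapsto\Omega\Phi c$$
*can be computed, with error at most $\varepsilon$ times the Euclidean norm of the input, using*
$$C\,N\log^C(b/\varepsilon)$$
*additions and multiplications by precomputed constants. For inputs of norm at most one, fixed-point numbers with $C\log^2(b/\varepsilon)$ bits suffice.*

Both maps have rank $N$, so the bound is optimal up to the logarithmic factor. It follows from a factorization theorem in which the points and frequencies are arbitrary.

**Theorem 2.** *Let $L,b,\varepsilon$ be as above. For any points $x_1,\dots,x_p\in G$ and any coherent functions $\psi_1,\dots,\psi_q\in F_b$, the matrix $\big((\Pi\psi_j)(x_i)\big)_{i,j}$ is entrywise within $\varepsilon$ of a product of $O(\log b)$ matrices. These have at most $C(N+p+q)\log^C(b/\varepsilon)$ nonzero entries in total, each of modulus at most $C\log^C(b/\varepsilon)$.*

The proof of Theorem 2 is in Appendix D.

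**Proof of Theorem 1.** The matrix $M=\Omega\Phi$ is the matrix of Theorem 2 with its rows and columns multiplied by weights. The weights are at most $b^C$, and $p,q\le4N\le b^C$. Apply Theorem 2 with accuracy $(\varepsilon/b)^{C'}$ for a large constant $C'$. This gives the inverse transform. Taking adjoints of the factors gives $M^*$ at the same cost.

There are $O(\log b)$ factors, each of norm at most $(b/\varepsilon)^C$. Intermediate values, and the amplification of rounding errors, are therefore at most $\exp(C\log^2(b/\varepsilon))$. This gives the stated word length.

Since $\Omega$ is injective and $\Phi$ is surjective, $M^+\Omega f=\Phi^+f$. The nonzero singular values of $M$ lie in $[10^{-4},1]$. Hence the iteration
$$c_0=0,\qquad c_{t+1}=c_t+M^*(y-Mc_t)$$
reaches $M^+y$ to within $\varepsilon\|y\|/2$ in $O(\log(1/\varepsilon))$ steps. As $\|I-M^*M\|\le1$, the errors made in the individual steps at most add up. ∎

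Now let $f$ be a function on $G/H$ and $\chi$ a filter on $H\backslash G/K$. Represent $f$ by an array $(c_\rho)$ as in (2), with $L=\{e\}\times H$. Store the filter as the matrices
$$W_\rho=(E^H_\rho)^*\,\hat\chi(\rho)\,\big((E_\rho^K)^+\big)^* .$$

**Corollary 1.** *Let $N$ be the total dimension of the functions of bandwidth $b$ on $G/H$ and on $G/K$. The layer $f\mapsto f*\chi$ can be evaluated from samples to samples, with error at most $\varepsilon\|f\|_2\max_\rho\|\hat\chi(\rho)\|$, using $CN\log^C(b/\varepsilon)$ operations and, for each $\rho$, eight matrix products of shape*
$$\big(d_\rho\times m_\rho(H)\big)\cdot\big(m_\rho(H)\times m_\rho(K)\big).\tag{3}$$
*These products cost $O(N)$ operations if $(G,H)$ or $(G,K)$ is a Gelfand pair. In general they cost $O_\eta(N^{\omega/2+\eta})$ for every $\eta>0$, where $\omega$ is the exponent of matrix multiplication.*

**Proof.** We have $\widehat{f*\chi}=\hat f\hat\chi$ and $\hat\chi(\rho)=\hat\chi(\rho)Q_K$. Thus $(E^H_\rho)^*\hat\chi(\rho)=W_\rho(E^K_\rho)^*$, and the array $(c_\rho W_\rho)$ represents $f*\chi$. Also $\|W_\rho\|\le\sqrt{68}\,\|\hat\chi(\rho)\|$. Apply Theorem 1 before and after forming these products. Each dimension is at most twice its counterpart in (3), so eight block products suffice.

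Let $m\le m'\le d_\rho$ be the two multiplicities in (3). For a Gelfand pair $m\le1$, and the product costs $O(d_\rho m')$. In general, cutting into $m\times m$ blocks gives the cost $O_\eta(d_\rho m'm^{\omega-2+2\eta})$. This is $O_\eta((d_\rho m')^{\omega/2+\eta})$ because $m^2\le d_\rho m'$. Finally, $\sum_\rho d_\rho m'\le N$. ∎

The products (3) are intrinsic to the problem. By the convolution theorem, the bilinear map $(f,\chi)\mapsto f*\chi$ is isomorphic to their direct sum, so the two have the same multiplicative complexity.

## 6. Examples of fast convolution on quotient spaces

### 6.1. Spheres, Grassmannians and flag manifolds

Spherical CNNs (Cohen et al., 2018) alternate forward and inverse transforms on $S^2$ and $\mathrm{SO}(3)$. Theorem 1 supplies these transforms on every homogeneous space of a compact Lie group.

On the Grassmannian of $k$-planes in $\mathbb R^m$, for example, $N\asymp b^{k(m-k)}$, while lifting to $\mathrm{O}(m)$ involves order $b^{m(m-1)/2}$ samples. Compact symmetric spaces give Gelfand pairs, so on them the whole layer has quasi-linear cost. On general Stiefel and flag manifolds the transforms remain quasi-linear, and only the products (3) can cost more.

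### 6.2. Filters and many-body functions

The quotient need not be a manifold. If $G/H$ is a symmetric space of rank $r$, filters on $H\backslash G/H$ have $N\asymp b^r$ degrees of freedom, and they are transformed at cost quasi-linear in $b^r$. Rotation invariant functions of $k\ge2$ directions in space live on
$$\mathrm{SO}(3)\backslash\mathrm{SO}(3)^k/\mathrm{SO}(2)^k,$$
where the cost is quasi-linear in $b^{2k-3}$. Class functions and biquotients are covered by subgroups $L$ that are not products.

### 6.3. Subgroups that vary with the resolution

Since the constants do not depend on $L$, the subgroup may change with $b$. Examples are cyclic subgroups of $\mathrm{SU}(2)$ of growing order, and circles in $\mathrm{SU}(3)$ with growing winding numbers. Whatever reduction in dimension the symmetry produces, the cost falls by the same factor, up to logarithms.

## 7. Conclusions

Symmetry reduces the number of Fourier coefficients of an activation. We have shown that it reduces the cost of computing them in the same proportion, uniformly over all quotients of a given compact Lie group. Up to a quasi-linear term, the cost of an equivariant layer is that of the matrix products in the convolution theorem.

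The result is asymptotic. The exponent of the logarithm grows with $\dim G$, we have not bounded the precomputation, and the output is given in frames and not in a prescribed orthonormal basis. Improving any of these points would be a step towards a practical implementation.

# Appendix

## A. Background

**Highest weights** (Knapp, 2002). Fix a maximal torus with Lie algebra $\mathfrak t$, and a system of positive roots. Regard weights as elements of $\mathfrak t$. Let $\rho_\lambda$ be the irrep of $G^\circ$ with unit highest weight vector $v$, so that $\rho_\lambda(X)v=i(\lambda,X)v$ for $X\in\mathfrak t$. Its Laplace eigenvalue is at least $|\lambda|^2$, and all its weights have norm at most $|\lambda|$.

Put $\Delta_\lambda(g)=\langle\rho_\lambda(g)v,v\rangle$. Then $\Delta_{\lambda+\mu}=\Delta_\lambda\Delta_\mu$, and the mean of $|\Delta_\lambda|^2$ over $G^\circ$ is $1/d_\lambda$. Weyl's formula gives
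$$d_\lambda\asymp\prod_{\alpha>0}\big(1+(\alpha,\lambda)\big).\tag{4}$$
The line $\mathbb Cv$ has the same orbit under $G^\circ$ as under its complexification.

For a unit root vector $E$ of a negative root $-\alpha$, we have $\|\rho_\lambda(E)v\|^2=-i(\lambda,[\bar E,E])=(\alpha,\lambda)$. Different roots give orthogonal vectors, and positive root vectors annihilate $v$. Hence, if $X\in\mathfrak g_{\mathbb C}$ has root components $X_{\pm\alpha}$,
$$\|(\rho_\lambda(X)-i(\lambda,X))v\|^2=\sum_{\alpha>0}(\alpha,\lambda)\,|X_{-\alpha}|^2 .\tag{5}$$

**Gevrey functions** (Rodino, 1993, Chapter 1). Call a function on an open subset of $\mathbb R^n$ **regular** if all its derivatives satisfy $|\partial^\gamma u|\le C^{|\gamma|+1}(|\gamma|!)^2$, with $C$ depending only on $G$. We use the following standard facts.

- Bounded holomorphic functions on a fixed complex ball are regular on a smaller real ball.
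- Products of boundedly many regular functions are regular.
- Regularity is preserved by composition with real maps that extend boundedly and holomorphically to a fixed complex neighbourhood.
- A regular function supported in a fixed ball has Fourier transform at most $C\exp(-c|\eta|^{1/2})$.

Fix a regular radial function $\theta\colon\mathfrak g\to[0,1]$ that equals $1$ for $|y|\le1/2$ and vanishes for $|y|\ge1$.

**Sparsification** (Batson et al., 2012; for complex vectors see Bartel et al., 2023). Suppose a finite sum $T=\sum u_iu_i^*$ is positive definite on $\mathbb C^m$. Then there are $t_i\ge0$, at most $2m$ of them nonzero, with $T\preceq\sum t_iu_iu_i^*\preceq34\,T$.

**Skeletons.** The following is the maximal volume principle (Goreinov and Tyrtyshnikov, 2001).

**Lemma 1.** *Suppose a bounded set $\mathcal U$ in a normed space lies within distance $\tau$ of a subspace of dimension $r$. Then there are at most $r$ members of $\mathcal U$ such that every member is within $(2r+1)\tau$ of a combination of them with coefficients of modulus at most $2$.*

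**Proof.** Choose an approximant in the subspace for each member. Among the approximants, choose a basis of their span whose determinant has at least half the supremal modulus. By Cramer's rule, every approximant has coefficients of modulus at most $2$ in this basis. Now replace the approximants by the original members. ∎

## B. Proof of Proposition 1

Balls of radius $r$ in $G$ have volume $\asymp\min(r,1)^n$, and $L$ acts by isometries. Take a maximal $r$-separated family of orbits, and one point on each. Every orbit meets the ball of radius $r$ about one of these points. Such a ball contains at most $Ct^n$ points that are $r/t$-separated. This proves $\nu(r/t)\le Ct^n\nu(r)$.

A function $f\in F_b$ has exponential type at most $b$ along each unit speed geodesic $g\exp(tX)$. By Bernstein's inequality, it is Lipschitz with constant $b\|f\|_\infty$. If an invariant $f$ vanishes at the chosen points for $r=1/(2b)$, it follows that $\|f\|_\infty\le\|f\|_\infty/2$, so $f=0$. Thus $N\le\nu(1/(2b))$.

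For $r$-separated orbits $O_i$, the functions $f_i=\max(0,\,r/2-\operatorname{dist}(\cdot,O_i))$ are invariant and are nonzero on disjoint sets. The tube of radius $r/2$ about $O_i$ has at most $C$ times the volume of the tube of radius $r/4$. Indeed, for a maximal $r/2$-separated subset of $O_i$, the balls of radius $r$ cover the first tube, and the balls of radius $r/4$ are disjoint and lie in the second. Therefore $\|\nabla f_i\|_2\le Cr^{-1}\|f_i\|_2$. The min–max principle on the invariant functions gives $N\ge\nu(C/b)$. ∎

## C. Proof of Proposition 2

Let $u_z$ be a continuous family of vectors in an $m$-dimensional Hilbert space, indexed by a compact probability space, with $\int u_zu_z^*\,dz=I$. Discard the indices with $\|u_z\|^2<1/2$. The remaining integral lies between $I/2$ and $I$. By Carathéodory's theorem, it is a finite nonnegative combination of the remaining $u_zu_z^*$.

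Sparsifying and dividing by $34$, we obtain at most $2m$ indices and weights with
$$I/68\preceq\sum_i w_i^2u_{z_i}u_{z_i}^*\preceq I .$$
The upper bound and $\|u_{z_i}\|^2\ge1/2$ give $w_i\le\sqrt2$.

For $\Omega$, apply this to the vectors of $\Pi F_b$ that represent point evaluations. For $\Phi$, apply it to the functions $d_\rho^{3/2}\Pi\psi$, one irrep at a time, with $(k,k')$ ranging over $G\times G$. For part 2, apply it to the vectors $\sqrt{d_\rho}\,Q_H\rho(k)v_\rho$. In the last two cases the hypothesis is Schur orthogonality.

For part 3, equation (1) shows that (2) is a synthesis map with weights at most $2d_\rho^{3/2}$. It uses at most $4N$ functions. By the Plancherel formula, its nonzero singular values are products of those of $E^H_\rho$ and $E^K_\rho$, so they lie in $[1/68,1]$. ∎

## D. Proof of Theorem 2

### D.1. Parameters

For a constant $C_1$ to be chosen last, put
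$$P=\lceil C_1\log^2(b/\varepsilon)\rceil,\qquad J=\lceil\log_2b\rceil,\qquad s_j=2^jP^5\quad(0\le j\le J),$$
$$s_*=s_J,\qquad\delta=e^{-(2n+6)P}.$$
No other constant depends on $C_1$. We may thus assume that $P$ exceeds any given constant, that $J+1\le P$, and that $(bP)^C\le e^P$. A **scale** $s$ is one of the numbers $s_j$.

For families of functions on $G$, write $\mathcal U\prec\mathcal V$ if every member of $\mathcal U$ is within $P^Ce^{-P}$, in the supremum norm, of a combination of at most $P^C$ members of $\mathcal V$ with coefficients of modulus at most $P^C$. This relation is preserved by $\Pi$. Two such relations can be composed at the expense of increasing $C$.

### D.2. Norms adapted to a frequency

For $\xi\in\mathfrak g$ and a scale $s$, define
$$A_\xi=(s^4-\operatorname{ad}_\xi^2)^{1/4},\qquad|X|_\xi=|A_\xi X|,\qquad|\eta|_\xi^*=|A_\xi^{-1}\eta| .$$
The operator $A_\xi$ is symmetric, is at least $s$, and depends equivariantly on $\xi$. Doubling $s$ multiplies $|X|_\xi$ by a factor between $1$ and $2$.

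**Lemma 2.**

1. *For $X,Y\in\mathfrak g_{\mathbb C}$, we have $|[X,Y]|_\xi\le Cs^{-1}|X|_\xi|Y|_\xi$ and $|(\xi,[X,Y])|\le|X|_\xi|Y|_\xi$.*
2. *If $r=|X|_\xi+|Y|_\xi\le cs$, the series $Z=\log(e^Xe^Y)$ converges, and*
$$|Z-X-Y|_\xi\le Cr^2/s,\qquad|(\xi,Z-X-Y)|\le Cr^2 .$$
3. *If $\eta\in\mathfrak g$ and $|\eta|^*_\xi\le cs$, the norms $|\cdot|_\xi$ and $|\cdot|_{\xi+\eta}$ agree within a factor of $2$.*

**Proof.** The space $\mathfrak g_{\mathbb C}$ is the orthogonal sum of the eigenspaces $\mathfrak g_\kappa$ on which $\operatorname{ad}_\xi=i\kappa$. On $\mathfrak g_\kappa$, the operator $A_\xi$ is multiplication by $\sigma(\kappa)=|s^2+i\kappa|^{1/2}$. We have $[\mathfrak g_\kappa,\mathfrak g_{\kappa'}]\subset\mathfrak g_{\kappa+\kappa'}$ and
$$\sigma(\kappa+\kappa')\le\sigma(\kappa)+\sigma(\kappa')\le2\sigma(\kappa)\sigma(\kappa')/s .$$
This proves the first inequality of part 1. The second follows from $(\xi,[X,Y])=(\operatorname{ad}_\xi X,Y)$ and $|\kappa|\le\sigma(\kappa)^2$.

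In Dynkin's formula, the term of degree $m\ge2$ in $Z$ is a combination of iterated brackets whose coefficients have total modulus at most $C^m$. By part 1, such a bracket has norm at most $(C/s)^{m-1}r^m$, and its pairing with $\xi$ is at most $(C/s)^{m-2}r^m$. Summing over $m$ proves part 2.

For part 3, note that $A_\xi^2$ is obtained by applying the $1$-Lipschitz function $\sigma^2$ to the Hermitian operator $i\operatorname{ad}_\xi$. In the eigenspace decomposition, its derivative in the direction $\eta$ therefore has the blocks of $i\operatorname{ad}_\eta$, multiplied by divided differences of modulus at most one. By part 1,
$$|([\eta,X],Y)|=|(\eta,[X,Y])|\le Cs^{-1}|\eta|^*_\xi|X|_\xi|Y|_\xi .$$
Applying this at $\xi+t\eta$ and summing over the blocks gives
$$\Big|\frac d{dt}\log|X|_{\xi+t\eta}\Big|\le Cs^{-1}|\eta|^*_{\xi+t\eta}.$$
As long as the norms at $\xi$ and $\xi+t\eta$ agree within a factor of $2$, the right side is at most $2Cc$. For small $c$, continuity shows that the agreement persists up to $t=1$. ∎

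Define the **cells**
$$B_\xi(g,r)=\{g\exp X:\ X\in\mathfrak g,\ |X|_\xi\le r\}.$$
Only bounded radii $r$ will occur. Since $|X|\le|X|_\xi/s$, the map $\exp$ is injective on the corresponding sets, and a cell has volume $\asymp r^n/\det A_\xi$. By Lemma 2(2), radii add under products of cells, up to an error $O(1/s)$. We call $y=A_\xi X$ the **cell coordinates** at $g$.

### D.3. Wave packets

**Definition 2.** A **packet** at scale $s$, with base point $g_0\in G$ and **frequency** $\xi\in\mathfrak g$, is a function
$$a(g_0\exp X)=e^{i(\xi,X)}\theta(A_\zeta X)\qquad(|X|_\zeta\le1),$$
extended by zero, where $\zeta\in\mathfrak g$ satisfies $|\xi-\zeta|^*_\zeta\le P^3$. Let $\mathcal A_j$ be the family of packets at scale $s_j$ with $|\xi|\le b+2(j+1)P^3s_*$.

Each family $\mathcal A_j$ is stable under complex conjugation. It is also stable under $G\times G$, because $(k,k')$ replaces $(g_0,\xi,\zeta)$ by $(kg_0k'^{-1},\operatorname{Ad}_{k'}\xi,\operatorname{Ad}_{k'}\zeta)$.

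By Lemma 2(3), a packet is supported in $B_\xi(g_0,2)$. All frequencies that occur satisfy
$$|\xi|\le3P^4s_*,\qquad\text{and hence}\qquad\|A_\xi\|\le2s_*\ \text{ at every scale}.\tag{6}$$

Call a function $u$ on $G$ a **$\xi$-wave** at scale $s$ if, for every $g\in G$, the function $e^{-i(\xi,X)}u(g\exp X)$ is regular in the cell coordinates on $|y|<30$. A $\xi$-wave at scale $s$ is also one at scale $2s$.

**Lemma 3.** *A packet with frequency $\xi$ is a $\xi$-wave at its own scale.*

**Proof.** If $B_\xi(g,30)$ meets the support, then $g=g_0\exp X_0$ with $|X_0|_\xi\le33$. Put $Z=\log(e^{X_0}e^X)$. Then
$$e^{-i(\xi,X)}a(g\exp X)=e^{i(\xi,X_0)}\,e^{i(\xi,Z-X_0-X)}\,\theta(A_\zeta Z).$$
The first factor is a constant of modulus one. By Lemma 2, both $(\xi,Z-X_0-X)$ and $A_\zeta Z$ are bounded and holomorphic on the complex ball $|y|<60$. ∎

**Lemma 4.** *Let $u$ be a $\xi$-wave at scale $s$, with $|u|\le e^{-P}$ outside a set $U$. Suppose that at most $P^C$ of the cells $B_\xi(g,1/10)$, $g\in U$, can be pairwise disjoint. Then $\{u\}\prec\mathcal V$, where $\mathcal V$ is the family of packets at scale $s$ whose frequencies $\xi'$ satisfy $|\xi'-\xi|_\xi^*\le P^3$.*

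**Proof.** Choose a maximal disjoint family of such cells, with centres $g_i$. The cells $B_\xi(g_i,1/4)$ then cover $U$. Put $\theta_i(g_i\exp X)=\theta(2A_\xi X)$, extended by zero, and
$$u_i=u\,\theta_i\prod_{l<i}(1-\theta_l).$$
The difference $u-\sum_iu_i=u\prod_i(1-\theta_i)$ vanishes on $U$, so it is at most $e^{-P}$ everywhere.

By comparing volumes, the support of $\theta_i$ meets the supports of only $O(1)$ of the $\theta_l$. These are regular in the cell coordinates at $g_i$, by the argument of Lemma 3. Thus $e^{-i(\xi,X)}u_i$ is regular and supported in $|y|\le1/2$.

Expand this function in a Fourier series on $[-\pi,\pi]^n$, and multiply by $\theta(y)$, which does not change it. This gives
$$u_i(g_i\exp X)=\sum_{m\in\mathbb Z^n}c_m\,e^{i(\xi+A_\xi m,\,X)}\theta(A_\xi X),\qquad|c_m|\le Ce^{-c|m|^{1/2}} .$$
The terms with $|m|\le P^3$ are multiples of packets in $\mathcal V$. The others sum to at most $e^{-P}$. ∎

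**Lemma 5.** *We have $\mathcal A_j\prec\mathcal A_{j+1}$ for $j<J$.*

**Proof.** At scale $s_{j+1}$, a packet of $\mathcal A_j$ is a $\xi$-wave supported in a cell of radius $4$. Take $U$ to be this cell. Comparing volumes verifies the hypothesis of Lemma 4. By (6), the new frequencies differ from $\xi$ by at most $2P^3s_*$. ∎

### D.4. Coherent functions are short sums of packets

**Lemma 6.** *If $\psi\in F_b$ is a coherent function, then $\{\psi\}\prec\mathcal A_0$.*

**Proof.** *Reduction to $\Delta_\lambda$.* Let $\lambda$ be the weight of $v=v_\rho$, so that $|\lambda|\le b$. Each component of $G$ contains an element $g_1$ that preserves $\mathfrak t$ and the positive roots. Then $\rho(g_1)v$ is again a highest weight vector, and its projection onto the $G^\circ$-module generated by $v$ is $\langle\rho(g_1)v,v\rangle v$. Hence
$$\langle\rho(gg_1)v,v\rangle=\langle\rho(g_1)v,v\rangle\,\Delta_\lambda(g)\qquad(g\in G^\circ).$$
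Since $\mathcal A_0$ is stable under translations and conjugation, it suffices to treat $\Delta_\lambda$, extended by zero to $G$. We check the hypotheses of Lemma 4 with $\xi=\lambda$ and $s=s_0$.

*$\Delta_\lambda$ is a $\lambda$-wave.* The function $e^{-i(\lambda,X)}\Delta_\lambda(g\exp X)$ is entire in $X$. It is therefore enough to prove
$$\big\|e^{-i(\lambda,X)}e^{\rho_\lambda(X)}v\big\|\le C\qquad(X\in\mathfrak g_{\mathbb C},\ |X|_\lambda\le60).\tag{7}$$
Let $w(t)=e^{t\rho_\lambda(X)}v$ and $u(t)=w(t)/\|w(t)\|$. Up to a phase, $u(t)=\rho_\lambda(k)v$ for some $k\in G^\circ$. The vector $\xi(t)=\operatorname{Ad}_k\lambda$ satisfies, by (5),
$$\langle\rho_\lambda(Y)u,u\rangle=i(\xi,Y),\qquad\|(\rho_\lambda(Y)-i(\xi,Y))u\|\le|Y|_\xi\qquad(Y\in\mathfrak g_{\mathbb C}).\tag{8}$$
The first identity shows that $\xi(t)$ is smooth.

For real $Y$, the operator $D=\rho_\lambda(Y)-i(\xi,Y)$ is skew-Hermitian and $Du\perp u$. Differentiating the first identity in (8) gives
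$$i(\dot\xi,Y)=\langle Du,\dot u\rangle-\langle\dot u,Du\rangle .$$
The component of $\dot u$ orthogonal to $u$ is $(\rho_\lambda(X)-i(\xi,X))u$. So (8) yields $|\dot\xi|^*_\xi\le2|X|_\xi$.

By Lemma 2(3), as long as $|\xi-\lambda|_\lambda^*\le cs$ we have $|\dot\xi|^*_\lambda\le8|X|_\lambda$. Since $s$ is large, continuity gives $|\xi(t)-\lambda|^*_\lambda\le8|X|_\lambda$ on $[0,1]$. Finally,
$$\frac d{dt}\log\|e^{-it(\lambda,X)}w(t)\|=\operatorname{Re}\,i(\xi(t)-\lambda,X)\le8|X|_\lambda^2,$$
which proves (7).

*Few cells are needed.* Let $U=\{g:|\Delta_\lambda(g)|\ge e^{-P}\}$. Work on a finite cover of $G^\circ$ that is the product of a torus and a simply connected group. Divide the fundamental weight coordinates of $\lambda$ by $P$ and round down. This gives a dominant weight $\mu$, with zero central part, such that $\lambda-P\mu$ is dominant. The function $|\Delta_\mu|$ descends to $G^\circ$.

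Since $|\Delta_\lambda|\le|\Delta_\mu|^P$, we have $|\Delta_\mu|\ge1/e$ on $U$. For real $X$, unitarity and (5) give
$$\|\rho_\mu(\exp X)v_\mu-e^{i(\mu,X)}v_\mu\|\le|X|_\mu\le|X|_\lambda .$$
Hence $|\Delta_\mu|\ge1/e-1/10>1/4$ on each cell $B_\lambda(g,1/10)$ with $g\in U$. The mean of $|\Delta_\mu|^2$ is $1/d_\mu$, so at most $C\det A_\lambda/d_\mu$ of these cells can be disjoint.

By (4), $\det A_\lambda\le Cs_0^nd_\lambda$ and $d_\lambda\le CP^nd_\mu$. The number of disjoint cells is thus at most $P^C$. Lemma 4 applies, and by (6) the resulting packets belong to $\mathcal A_0$. ∎

### D.5. Overlapping packets span few dimensions

We say that a family $\mathcal U$ **has a small skeleton** if $\mathcal U\prec\mathcal U'$ for some $\mathcal U'\subset\mathcal U$ with $|\mathcal U'|\le P^C$.

**Lemma 7.** *Fix $j$, $g$ and $\xi$. Any family of packets in $\mathcal A_j$ that are supported in $B_\xi(g,11)$, and whose frequencies satisfy $|\xi'-\xi|^*_\xi\le3P^4$, has a small skeleton.*

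**Proof.** Let $a'$ be such a packet. The norms at $\xi$ and $\xi'$ agree within a factor of $2$. By Lemma 3, $e^{-i(\xi',X)}a'(g\exp X)$ is regular in the coordinates $y=A_\xi X$, and it is supported in $|y|\le11$. Thus $e^{-i(\xi,X)}a'$ is a regular function times $e^{i(\eta,y)}$, with $|\eta|\le3P^4$.

Expand it in a Fourier series on $[-4\pi,4\pi]^n$. The frequencies of modulus greater than $4P^4$ contribute at most $e^{-P}$. The remaining terms, multiplied by $e^{i(\xi,X)}$ and by the indicator of $B_\xi(g,11)$, lie in a space of dimension at most $P^C$ that does not depend on $a'$. Apply Lemma 1. ∎

**Lemma 8.** *For $a\in\mathcal A_j$, the family $\mathcal N(a)=\{a'\in\mathcal A_j:|\langle a,a'\rangle|>\delta\}$ has a small skeleton.*

**Proof.** Let $\partial_Y$ denote the left-invariant derivative in the direction $Y\in\mathfrak g$. By Lemma 3, a packet of frequency $\xi$ satisfies
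$$\|(\partial_Y-i(\xi,Y))^ma\|_\infty\le C^{m+1}(m!)^2\,|Y|_\xi^m .\tag{9}$$
Let $a'\in\mathcal N(a)$ have frequency $\xi'$, and suppose that $|Y|_\xi\le1$ and $|Y|_{\xi'}\le1$. The scalar $i(\xi'-\xi,Y)$ is the difference of the commuting skew-adjoint operators $\partial_Y-i(\xi,Y)$ and $\partial_Y-i(\xi',Y)$. Expand its $P$-th power, move the powers of the second operator onto $a'$, and use (9). This gives
$$|(\xi'-\xi,Y)|^P\,|\langle a,a'\rangle|\le(CP^2)^P .$$
Since $(C/P)^P<\delta$, we conclude that $|(\xi'-\xi,Y)|\le P^3$ for all such $Y$.

The polar of the intersection of two unit balls is the convex hull of their polars. Hence $\xi'-\xi=\eta+\eta'$ with $|\eta|^*_\xi\le P^3$ and $|\eta'|^*_{\xi'}\le P^3$. By Lemma 2(3), the norms at $\xi$ and at $\xi'$ are both within a factor of $2$ of the norm at $\xi+\eta=\xi'-\eta'$. It follows that $|\xi'-\xi|^*_\xi\le5P^3$. By Lemma 2(3) again, the norms at $\xi$ and $\xi'$ agree within a factor of $2$.

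The support of $a'$ therefore lies in a cell $B_\xi(g',4)$. It meets the support of $a$, which lies in $B_\xi(g_0,2)$. So it lies in $B_\xi(g_0,11)$, and Lemma 7 applies. ∎

**Lemma 9.** *Every $a\in\mathcal A_j$ has Lipschitz constant at most $e^P$, and is within $\delta$ in $L^2$ of $F_{b'}$, where $b'=P^5s_*\le2bP^{10}$.*

**Proof.** For $|Y|=1$ and $1\le m\le P$, the bounds (6) and (9) give
$$\|\partial_Y^ma\|_\infty\le C(|\xi|+Cs_*m^2)^m\le C(4P^4s_*)^m .$$
The case $m=1$ proves the first claim.

Average the operator $(-\partial_Y^2)^P$ over the unit sphere of $\mathfrak g$. The result commutes with $G\times G$. On the matrix entries of $\rho$ it therefore acts by a scalar, namely the mean of $d_\rho^{-1}\operatorname{tr}\,(-\rho(Y)^2)^P$. By Jensen's inequality, this scalar is at least $(\Lambda/n)^P$, where $\Lambda$ is the Laplace eigenvalue of $\rho$. The component of $a$ orthogonal to $F_{b'}$ consequently has norm at most
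$$(\sqrt n/b')^P\sup_{|Y|=1}\|\partial_Y^Pa\|_2\le C(4\sqrt n/P)^P\le\delta .\qquad∎$$

### D.6. Passing to the quotient

The subgroup $L$ has played no role so far. It enters only through the next two lemmas.

**Lemma 10.** *For each $j$ there is $\mathcal B_j\subset\mathcal A_j$ with $|\mathcal B_j|\le NP^C$ and $\Pi\mathcal A_j\prec\Pi\mathcal B_j$.*

**Proof.** Consider collections $a_1,\dots,a_M\in\mathcal A_j$ such that
$$\|\Pi a_i\|_\infty\ge e^{-P},\qquad|\langle a_i,\ell a_{i'}\rangle|\le\delta\quad\text{for all }\ell\in L\text{ and }i\ne i'.\tag{10}$$
We claim that $M\le N'$, where $N'=\dim\Pi F_{b'}$.

Averaging over $L$ gives $|\langle\Pi a_i,\Pi a_{i'}\rangle|\le\delta$. Each $\Pi a_i$ has Lipschitz constant at most $e^P$, so its modulus is at least $e^{-P}/2$ on a ball of radius $e^{-2P}/2$. Hence $\|\Pi a_i\|_2\ge e^{-(n+2)P}$.

Project the functions $\Pi a_i$ onto $F_{b'}$. This projection commutes with $\Pi$, so the results lie in $\Pi F_{b'}$, and by Lemma 9 each function moves by at most $\delta$. The Gram matrix of the projections has diagonal entries at least $e^{-(2n+4)P}/4$, and its other entries have modulus at most $3\delta$. Since $N'\le e^P$, any principal submatrix of order $N'+1$ would be strictly diagonally dominant, and hence invertible. This is impossible in a space of dimension $N'$, which proves the claim.

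By Proposition 1, $N'\le NP^C$. Choose a maximal collection satisfying (10), and let $\mathcal B_j$ be the union of small skeletons of the families $\mathcal N(a_i)$.

Let $a\in\mathcal A_j$. If $\|\Pi a\|_\infty<e^{-P}$, approximate $\Pi a$ by zero. Otherwise, by maximality, $\ell a\in\mathcal N(a_i)$ for some $\ell\in L$ and some $i$. This includes the case $a=a_i$, since $\|a_i\|_2^2>\delta$. Expand $\ell a$ in the skeleton of $\mathcal N(a_i)$, and use $\Pi a=\Pi(\ell a)$. ∎

**Lemma 11.** *The family $\mathcal B_J$ can be chosen so that, in addition, at most $P^C$ of the functions $\Pi a$, $a\in\mathcal B_J$, are nonzero at any given point.*

**Proof.** Take a maximal $1/s_*$-separated family of orbits, and a point $z_m$ on each. By Proposition 1 there are at most $NP^C$ such points.

A packet at scale $s_*$ is supported within distance $1/s_*$ of its base point. So it has an $L$-translate supported in the ball of radius $2/s_*$ about some $z_m$. This ball is the cell $B_0(z_m,2)$. By (6), all frequencies satisfy $|\xi|_0^*=|\xi|/s_*\le3P^4$. Lemma 7, with $\xi=0$, therefore gives a small skeleton for the packets of $\mathcal A_J$ supported in each ball. Let $\mathcal B_J$ be the union of these skeletons. As before, $\Pi\mathcal A_J\prec\Pi\mathcal B_J$.

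Suppose that $a$ belongs to the $m$-th skeleton and $(\Pi a)(x)\ne0$. Then the orbit of $z_m$ passes within $2/s_*$ of $x$. Since these orbits are $1/s_*$-separated, this happens for only $O(1)$ values of $m$. ∎

### D.7. The factorization

**Proof of Theorem 2.** Lemmas 5, 6, 10 and 11 give
$$\{\Pi\psi_1,\dots,\Pi\psi_q\}\prec\Pi\mathcal B_0\prec\Pi\mathcal B_1\prec\dots\prec\Pi\mathcal B_J .$$
Each link is the composition of two relations, with some $\Pi\mathcal A_j$ in between, so one constant $C$ serves for all links. Record the coefficients of the link into $\Pi\mathcal B_j$ as the columns of a matrix $T_j$. Each column has at most $P^C$ nonzero entries, of modulus at most $P^C$.

Let $T_{J+1}$ be the matrix of values $(\Pi a)(x_i)$, $a\in\mathcal B_J$. Its entries have modulus at most one, and by Lemma 11 each row has at most $P^C$ nonzero entries. Altogether, the matrices $T_0,\dots,T_{J+1}$ have at most $(N+p+q)P^C$ nonzero entries.

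Substitute the expansions one after another. Each substitution multiplies the sum of the moduli of the coefficients by at most $P^C$. Therefore
$$\big|(\Pi\psi_j)(x_i)-(T_{J+1}T_J\cdots T_0)_{ij}\big|\le P^{C(J+2)}e^{-P}.$$
Since $J=O(\log b)$ and $P=\lceil C_1\log^2(b/\varepsilon)\rceil$, the right side is at most $\varepsilon$ once $C_1$ is large enough in terms of $G$. ∎
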